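# Near-Minimax Regret for Nonconvex Online Aggregative Optimization with Users' Feedback in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ networked agents that minimize a sum of time-varying costs. Each cost depends on an $n$-dimensional local decision and an $m$-dimensional aggregate, and contains an unknown term accessible through $Q$ queries per step to a user. The costs are bounded and smooth on a compact domain and are fixed in advance, but may be nonconvex and may change arbitrarily across users and times. Queries can be placed anywhere, and message size is unrestricted.

We prove that any method that uniformly estimates the *values* of a user's past cumulative cost yields a distributed algorithm that competes with the globally best piecewise-constant decisions. No gradient accuracy is needed. We then determine, up to logarithms, the minimax per-agent regret over $T$ steps, against comparators with $S$ pieces, on worst-case graphs of diameter at most $D$. This holds for $\beta$-Hölder users with $\beta\ge2$, a fixed aggregation rule, $Q$ above a constant, and $N\ge\max\{4m,2D,(T/S)^{1/4}\}$. With exact answers the rate is

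$$T\min\Big\{1,\ \sqrt{DS/T}+(QT/S)^{-\beta/n}+(NQT/S)^{-\beta/(n+m)}\Big\},$$

and we also obtain the rate under Gaussian noise. The aggregate dimension enters the rate only through the last term, in which all answers are pooled as if the users were identical.

**Keywords:** Distributed Optimization, Online Optimization, Personalized Optimization, Minimax Regret

## 1. Introduction

In aggregative optimization, cooperating agents incur costs that depend on their own decision and on an average of everyone's decisions. The framework is due to Li et al. (2021a), and convex online versions are studied by Li et al. (2021b) and Carnevale et al. (2022). When agents serve people, part of each cost is a preference that must be elicited. This personalized viewpoint is developed by Simonetto et al. (2021) and, with parametric user models on networks, by Notarnicola et al. (2022) and Carnevale and Notarstefano (2022).

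Our starting point is Brumali et al. (2024), where preferences are both nonparametric and time-varying. Each agent fits a neural network to its user's answers, differentiates it, and feeds the result to a gradient-tracking scheme. The regret bound requires strong convexity, grows with the temporal variation of the costs, and contains gradient errors whose size is assumed. Brumali et al. (2025) use one query per step on static, strongly convex problems, again assuming gradient accuracy. Mehrnoosh et al. (2026) propose a randomized gradient-free method. These works leave open the basic question of *what regret a given amount of feedback can achieve*.

Several neighboring problems are better understood. Offline nonconvex aggregative problems become almost convex under randomization (Aubin and Ekeland, 1976; Wang, 2017; Bonnans et al., 2023). For a single learner, Wang et al. (2019) give rates for static Hölder functions. Adversarial nonconvex losses with limited feedback are treated by Kleinberg (2004), Cesa-Bianchi et al. (2017), and Eldowa and Gaillard (2026). The closest distributed result is that of Qiu et al. (2026), who find the minimax regret of adversarial bandits when all agents seek one *common* arm. There, samples pool because the objective is linear in the local losses.

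Personalization removes this linearity. The quality of an aggregate value is an average of $N$ different minima, and one user's answers say nothing about another's best decision. Time variation adds a second obstacle. When a new aggregate value becomes attractive, most agents have never asked about it, and past preferences can no longer be queried.

We show that both obstacles cost only logarithmic factors in large networks. Our method, POOLED AGGREGATIVE SHORTLISTING (PAS), uses small panels of users to estimate how good each aggregate value has been. These estimates select a short list of values, and the agents optimize their own decisions only for those. Theorem 1 reduces the online problem to value regression, for any learning method. Theorem 2 gives the minimax rate for Hölder users. To our knowledge, these are the first global regret guarantees with matching lower bounds for time-varying personalized aggregative optimization.

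Several tools are borrowed. The panels are a multilevel Monte Carlo estimator (Giles, 2008). Small pools of experts appear in Hazan and Koren (2016) and Peng and Rubinstein (2023), and the preprint *A Few Experts Suffice* (2026) obtains near-optimal regret with polylogarithmically many distinct experts. We need a pool driven by inexact and merely superadditive scores, which Lemma 4 provides. We also use sleeping experts on dyadic intervals (Freund et al., 1997; Daniely et al., 2015), and we absorb communication delays by interleaving, as in Qiu et al. (2026).

Section 2 states the problem. Section 3 describes PAS and the main results, which are proved in Sections 4 and 5.

**Notation.** The symbol $\|\cdot\|$ denotes the maximum norm, and $d:=n+m$. For a distribution $q$ and a function $g$ on a finite set, $\langle q,g\rangle$ is the mean of $g$. Positive constants $c,C$ depend only on $n$, $m$ and, where relevant, $\beta$. They may change between lines.

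## 2. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has a nonempty compact set $X_i\subseteq[0,1]^n$, not necessarily convex. Let $X:=\prod_iX_i$ and $\Sigma:=[0,1]^m$. The per-agent cost at time $t$ is

$$F_t(x):=\frac1N\sum_{i=1}^Nf_{i,t}(x_i,\sigma_t(x)),\qquad \sigma_t(x):=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i),$$

where $\phi_{i,t}:X_i\to\Sigma$. The cost $f_{i,t}=V_{i,t}+U_{i,t}$ consists of an engineering term $V_{i,t}$ and the user's dissatisfaction $U_{i,t}$. All these functions are fixed before the interaction begins, and agent $i$ initially knows $X_i$ and $\phi_{i,0}$.

At time $t$, agent $i$ proceeds as follows.

1. It chooses $x_{i,t}\in X_i$ and then receives $V_{i,t}$ and $\phi_{i,t}$.
2. It queries at most $Q$ points $u\in[0,1]^n\times\Sigma$. Each answer is $U_{i,t}(u)+\nu\xi$, with a fresh standard Gaussian $\xi$ and a known $\nu\in[0,1]$.
3. It sends one message to each neighbor.

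Brumali et al. (2024) take $\nu=0$ and also query hypothetical points, in a box around the current estimate. We allow any point of the domain, as do Brumali et al. (2025).

The regret against a sequence $z=(z_1,\dots,z_T)$ in $X$ is

$$R_T(z):=\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(z_t)\big).$$

When each $z_t$ minimizes $F_t$, the quantity $NR_T(z)$ is the expectation of the dynamic regret used by Brumali et al. (2024). We say that $z$ has $S$ pieces if it changes value at most $S-1$ times.

**Assumption 1 (Regularity).** *Let $\mathcal F_0$ be the set of differentiable, 1-Lipschitz functions $g:[0,1]^d\to[-1,1]$ such that*
$$|g(a,s')-g(a,s)-\nabla_2g(a,s)^\top(s'-s)|\le\|s'-s\|^2$$
*for all $a,s,s'$. Each $V_{i,t}$ lies in $\mathcal F_0$. Each $U_{i,t}$ lies in a known class $\mathcal F\subseteq\mathcal F_0$ that contains zero. Each $\phi_{i,t}$ is 1-Lipschitz.*

**Assumption 2 (Communication).** *The graph is undirected and connected, with diameter at most a known integer $D\ge1$. The agents know $N$ and share a random seed and a spanning tree of depth at most $D$. Message size is unrestricted.*

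## 3. PAS: Algorithm Description and Regret Properties

### 3.1. Stages and relaxed costs

Let $\Delta:=4D$, and fix $B=H\Delta$ with $H$ a positive integer. Time is divided into *blocks* of $2B$ steps, and each block into *stages* of $\Delta$ steps. The odd stages of a block form one *run*, and the even stages form another. Runs operate separately. Between two stages of a run, there is time for two round trips along the tree.

We describe one run, numbering its stages $r=1,\dots,H$. It uses the last rules $\phi_i$ revealed before its block. Choose $1/B$-nets $\mathcal X_i\subseteq X_i$ and $\mathcal S\subseteq\Sigma$ with at most $B^n$ and $B^m$ points. Let $\ell_{i,r}$ be the sum of $f_{i,t}$ over stage $r$.

For distributions $q=(q_1,\dots,q_N)$ on the sets $\mathcal X_i$, put $\bar\phi(q):=\frac1N\sum_i\langle q_i,\phi_i\rangle$. For $s\in\mathcal S$ and an interval $I$ of stages, define

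$$g_r(q,s):=\frac1N\sum_i\langle q_i,\ell_{i,r}(\cdot,s)\rangle+2\Delta\|\bar\phi(q)-s\|_1,\qquad W_I(s):=\min_q\sum_{r\in I}g_r(q,s).$$

Thus $W_I(s)$ measures in hindsight the quality of the aggregate value $s$. The minimax theorem for bilinear games gives

$$W_I(s)=\max_{\lambda\in[-2,2]^m}\frac1N\sum_iw_{i,I}(s,\lambda),\tag{1}$$

where

$$w_{i,I}(s,\lambda):=\min_{a\in\mathcal X_i}\sum_{r\in I}\Big(\ell_{i,r}(a,s)+\Delta\lambda^\top(\phi_i(a)-s)\Big).\tag{2}$$

### 3.2. Learning mechanism based on value regression and panels

An *$h$-learner on $Z\subseteq\Sigma$* is a randomized procedure that makes at most $Q$ queries per step and outputs a function $\hat L_t$ after step $t$. For every fixed sequence $U_1,\dots,U_B\in\mathcal F$, it must satisfy

$$\Big|\hat L_t(u)-\sum_{\tau\le t}U_\tau(u)\Big|\le hB\qquad\text{for all }t\le B,\ u\in[0,1]^n\times Z,$$

with probability at least $1-(NB)^{-2}$. Smaller sets $Z$ can be learned more accurately, and the next assumption records this trade-off.

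**Assumption 3 (Learning).** *There are $\epsilon\ge\sqrt{D/B}$ and finite partitions $\mathcal P_0,\dots,\mathcal P_J=\{\Sigma\}$ of $\Sigma$, each refining the next, with $\sum_{j<J}4^j|\mathcal P_j|\le N$. A $2^j\epsilon$-learner is given on every cell of $\mathcal P_j$.*

Lemma 5 proves this assumption for Hölder classes.

**Remark 1.** Ordinary regression also provides learners. Let $Q\ge C\log(NB)$ and draw in advance $\lfloor QB/2\rfloor$ independent pairs, each consisting of a uniform time and an independent query point. With high probability no time is drawn more than $Q$ times. At time $t$, label past pairs by their answers and future pairs by zero. This is an i.i.d. sample with sub-Gaussian errors and regression function $B^{-1}\sum_{\tau\le t}U_\tau$. Hence any estimator, including a neural network, can be used if it has a uniform error guarantee of sufficient confidence on the convex hull of $\mathcal F$. We do not analyze a particular training method.

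The parameters of PAS are

$$\Lambda:=\lceil2+\log_2(NB)\rceil,\qquad \kappa:=C_1\Lambda^2,\qquad k:=3+\Lambda\kappa(\kappa+1),$$
$$G:=C_2k\Lambda\Delta,\qquad\rho:=C_3k\Lambda^3\epsilon B,$$

where the integer constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

**Sharing the queries.** An agent has at most $k$ active *tasks*, each a learner or a *probe* of one point. At each step it draws a uniform index in $\{1,\dots,k\}$ and serves only the task with that index, if there is one. It therefore makes at most $Q$ queries.

An unserved learner receives simulated answers $\nu\xi$, and all learner outputs are multiplied by $k$. A served probe returns $k$ times the answer clipped to $[-\Lambda,\Lambda]$. An unserved probe returns zero.

**Panels.** Each cell of $\mathcal P_j$, for $j<J$, receives a panel of $4^j$ agents. The panels are disjoint and are drawn uniformly at random. From the start of the run, a panel member runs the learner of its cell and a separate copy of the learner of the parent cell. Every agent also runs the learner on $\Sigma$. These tasks have the fixed indices $1,2,3$.

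Fix $(I,s,\lambda)$. Let $w_i^j$ be (2) with the user's cumulative cost replaced by the difference of two outputs of the level-$j$ learner covering $s$. Let $P_j(s)$ be the panel of the level-$j$ cell containing $s$. The network computes

$$\hat w_I(s,\lambda):=\frac1N\sum_iw_i^J+\sum_{j<J}4^{-j}\sum_{i\in P_j(s)}\big(w_i^j-w_i^{j+1}\big).\tag{3}$$

The estimate $\hat W_I(s)$ is the maximum of (3) over a grid of mesh $1/B$ in $[-2,2]^m$. We set $\hat W_\emptyset=W_\emptyset=0$.

### 3.3. Shortlists and weights

Put a finite set $\mathcal A$ in uniformly random order, once per run. Let $\mathcal A_l$ consist of its first $\min\{2^l,|\mathcal A|\}$ elements, for $0\le l\le\bar l:=\lceil\log_2|\mathcal A|\rceil$. Given scores $\hat A:\mathcal A\to\mathbb R$, define

$$\operatorname{List}(\hat A):=\mathcal A_0\cup\bigcup_{l=1}^{\bar l}\Big\{a\in\mathcal A_l:\ \hat A(a)<\min_{\mathcal A_{l-1}}\hat A-2\rho\Big\}.$$

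PAS keeps only the first $\kappa$ elements of a list. We will show that, with high probability, this truncation removes nothing.

The *weight rule* combines a changing set of entries, each alive during an interval of stages. An entry is born with weight $v(e)=1$. At stage $r$, the distribution $\pi_r$ is proportional to the weights of the live entries. After observing estimated costs $\hat c_r$, the rule updates

$$v(e)\leftarrow v(e)\Big(1+\eta\big(\langle\pi_r,\hat c_r\rangle-\hat c_r(e)\big)\Big),\qquad\eta:=\frac1{4G\sqrt H}.\tag{4}$$

An element that leaves a list and later returns counts as a new entry.

### 3.4. POOLED AGGREGATIVE SHORTLISTING

A dyadic interval is a set $\{b2^p+1,\dots,(b+1)2^p\}\subseteq\{1,\dots,H\}$ with integers $b,p\ge0$. Each such interval maintains a list in $\mathcal S$. A *thread* is an uninterrupted stay of a value $s$ in the list of one interval.

When a thread is born, every agent starts a fresh level-0 learner covering $s$. It also starts a local list in $\mathcal X_i$ and a local weight rule. Let $q_r=(q_{i,r})_i$ be the distributions produced by these local rules. The thread's price and local costs are

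$$\lambda_r:=2\operatorname{sign}(\bar\phi(q_r)-s)\in\{-2,2\}^m,\qquad c_{i,r}(a):=\ell_{i,r}(a,s)+\Delta\lambda_r^\top(\phi_i(a)-s),\tag{5}$$

with $\operatorname{sign}(0)=1$.

**Algorithm 1: PAS (stage $r$ of a run)**

1. **Aggregate lists.** For every dyadic $I\ni r$, form $\operatorname{List}(\hat W_{[\min I,r-1]})$. Open and close threads accordingly.
2. **Local lists.** In each thread, agent $i$ uses its learner to estimate the sum of $c_{i,r'}$ over the thread's earlier stages. It forms the list of these scores, and its weight rule gives $q_{i,r}$.
3. **Decision.** Draw one thread from a common weight rule over all live threads. Round its $q_r$ as in Lemma 1, and apply the resulting decision throughout the stage.
4. **Feedback.** Run the active learners. In each thread, probe $(a,s)$ for every locally listed $a$.
5. **Update.** Compute (3) and the prices by summation along the tree. Form $\hat c_{i,r}$ from (5), using probe outputs for the user's term. Update the local rules with $\hat c_{i,r}$, and the common rule with the thread costs $\frac1N\sum_i\langle q_{i,r},\hat c_{i,r}\rangle$.

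At most $\Lambda\kappa$ threads are alive, so each agent has at most $k$ tasks. All estimated costs are bounded by $G$ in absolute value. Summation and rounding take one round trip each. The first stage needs neither, because its lists are singletons. Apart from the learners, computation and message size are polynomial in $N$ and $B$ for fixed $n,m$.

Define the drift of the aggregation rule and the path length of a comparator by

$$\Omega_T:=\sum_{t=1}^T\sup_{x\in X}\|\sigma_t(x)-\sigma_{t-1}(x)\|,\qquad \Gamma_T(z):=\sum_{t<T}\frac1N\sum_i\|z_{i,t+1}-z_{i,t}\|.$$

**Theorem 1.** *Under Assumptions 1–3, for every $T$ and every $z$ with $S$ pieces, PAS satisfies*

$$R_T(z)\le C\Lambda^{11}(T+SB)\epsilon+\frac{CT}{N^2}+8B\Omega_T.\tag{6}$$

*For every $z$, including any sequence of global minimizers, it satisfies*

$$R_T(z)\le C\Lambda^{11}(T+B)\epsilon+\frac{CT}{N^2}+8B\big(\Gamma_T(z)+\Omega_T\big).\tag{7}$$

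Neither bound contains gradient errors or the temporal variation of $V_{i,t}$ and $U_{i,t}$.

For $\beta\ge2$, put $\underline\beta:=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ consist of the functions in $\mathcal F_0$ whose derivatives up to order $\underline\beta$ are bounded by one, and whose derivatives of order $\underline\beta$ are $(\beta-\underline\beta)$-Hölder with constant one. Set $Q_0:=2\lceil\beta\rceil^d$ and

$$\psi_p(K):=K^{-\beta/p}+\Big(\frac{\nu^2}K\Big)^{\beta/(2\beta+p)},\qquad\mathcal E(B):=\sqrt{\frac DB}+\psi_n(QB)+\psi_{n+m}(NQB).$$

Define $R^\star:=\sup_{\text{graph}}\inf_{\text{algorithm}}\sup_{\text{instance},\,z}R_T(z)$. Here Assumptions 1 and 2 hold with $\mathcal F=\mathcal F_\beta$, the rules $\phi_i$ are time-invariant, and $z$ has $S$ pieces. Algorithms may know $T$ and $S$.

**Theorem 2.** *Let $\beta\ge2$, $Q\ge Q_0$, $N\ge\max\{4m,2D\}$, and $1\le S\le T$. Then*

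$$cT\min\{1,\mathcal E(T/S)\}\ \le\ R^\star\ \le\ C\log^{14}(NT)\,T\min\{1,\mathcal E(T/S)\}+\frac{CT}{N^2}.$$

*In particular, the bounds match up to logarithms when $N\ge(T/S)^{1/4}$. The term $CT/N^2$ can also be dropped if $C$ is allowed to depend on $N$.*

The three terms of $\mathcal E$ are the costs of communication, of learning one's own decision, and of learning the aggregate. The lower bound for the third uses identical users whose costs change only $S$ times. The upper bound allows unrelated users whose costs change at every step.

As an example, take $n=m=2$, the dimensions simulated by Brumali et al. (2024), and $\beta=2$, with $D$, $Q$ and $S$ fixed.

- With exact answers and $N\ge T^{1/4}$, the minimax regret is $\sqrt T$ up to logarithms. This could not be improved even if users disclosed their whole cost functions after each step.
- With $\nu=1$, it is $T^{3/4}$ for a fixed team and falls to $T^{2/3}$ once $N\ge T^{1/3}$, again up to logarithms.

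## 4. Regret Analysis

We analyze one run. Until the last step of the proof, we take the aggregation rules to be constant and equal to those used by the run.

### Preparatory Lemmas

**Lemma 1 (Rounding).** *In one round trip, the agents can turn any $q$ into a random $x\in X$ such that, for all $r$ and $s$,*

$$\mathbb E\sum_{t\in\text{stage }r}F_t(x)\le g_r(q,s)+C\Delta/N^2.$$

*Proof.* We apply the Shapley–Folkman argument from the leaves to the root. A node collects its own distribution and those forwarded by its children, say $b$ in total. Consider the polytope of all $b$-tuples of distributions with the same value of $\sum_i\langle q_i,\phi_i\rangle$. The node replaces its tuple by a random vertex whose mean is that tuple. The polytope is defined by nonnegativity and $b+m$ equations, so a vertex has at most $b+m$ nonzero coordinates. Hence at most $m$ distributions are not point masses, and only these are forwarded.

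This produces a random $q'$ with $\mathbb Eq'=q$, with $\bar\phi(q')=\bar s:=\bar\phi(q)$, and with at most $m$ nondegenerate components. The root samples these, and all decisions are sent down the tree.

Put $\delta:=\sigma(x)-\bar s$. Then $x_i\sim q_i$, $\|\delta\|\le m/N$, and $\mathbb E[\delta\mid q']=0$. By Assumption 1,

$$F_t(x)\le\frac1N\sum_if_{i,t}(x_i,\bar s)+\frac1N\sum_i\nabla_2f_{i,t}(x_i,\bar s)^\top\delta+2\|\delta\|^2.$$

Given $q'$, the degenerate components contribute zero mean to the second sum. The others contribute at most $C/N^2$. Finally, $f_{i,t}(x_i,\bar s)\le f_{i,t}(x_i,s)+2\|\bar s-s\|_1$. ∎

**Lemma 2 (Pooled estimates).** *There is $\gamma=Ck\Lambda$ such that the following hold with probability at least $1-3k/B$.*

*(a) Every $h$-learner used in the run has, after rescaling, error at most $\gamma hB$ at all times and at all grid points of its domain.*

*(b) $|\hat W_I(s)-W_I(s)|\le\rho$ for all intervals $I$ and all $s\in\mathcal S$.*

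*Proof.* (a) Condition on the history before a learner starts. If it is stopped early, continue it virtually. The indicators $\iota_t$ that it is served are i.i.d. Bernoulli$(1/k)$, independent of its internal randomness and answer noise. Given them, it faces the fixed sequence $\iota_tU_{i,t}\in\mathcal F$. Its rescaled output is therefore within $khB$ of $\sum_\tau k\iota_\tau U_{i,\tau}$, except with probability $(NB)^{-2}$.

By Hoeffding's inequality and a union bound,
$$\Big|\sum_\tau(k\iota_\tau-1)U_{i,\tau}(u)\Big|\le Ck\sqrt{B\Lambda}$$
for all times and grid points, with the same exception probability. Since $h\ge B^{-1/2}$, the total error is at most $\gamma hB$. There are at most $NkH$ learners, so (a) fails with probability at most $2k/B$.

(b) Fix $(I,s,\lambda)$ and write $w_i$ for (2). For the analysis, clip every $w_i^j$ to the interval with center $w_i$ and radius $2\gamma2^j\epsilon B$. On event (a), this changes nothing. Let $\mu_i^j$ be the mean of the clipped variable. It does not depend on the task index under which the learner runs.

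Given the panels, the variables of distinct agents are independent. Each level-$j$ difference in (3) is at most $6\gamma2^j\epsilon B$ in absolute value. Moreover, $P_j(s)$ is a uniform sample of size $4^j$ without replacement.

Apply Hoeffding's inequality first given the panel, and then to the sampled means $\mu_i^j-\mu_i^{j+1}$. The second use is valid because the inequality also holds without replacement (Hoeffding, 1963, Section 6). For any prescribed constant $C'$, with probability at least $1-(NB)^{-C'}$, the level-$j$ term differs from $\frac1N\sum_i(\mu_i^j-\mu_i^{j+1})$ by at most

$$C\gamma2^j\epsilon B\sqrt{\Lambda/4^j}=C\gamma\sqrt\Lambda\,\epsilon B.$$

Since $4^J\le4N$, the first term of (3) is equally close to $\frac1N\sum_i\mu_i^J$. These means telescope to $\frac1N\sum_i\mu_i^0$, which is within $2\gamma\epsilon B$ of $\frac1N\sum_iw_i$.

We have $J\le\Lambda$, and the number of triples $(I,s,\lambda)$ is polynomial in $B$. A union bound gives a uniform error $C\gamma\Lambda^{3/2}\epsilon B$, except with probability $1/B$. Restricting (1) to the price grid adds at most $m$. The total is at most $\rho$. ∎

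The *true cost* of an entry is $c_{i,r}(a)$ in a local rule and $g_r(q_r,s)$ in the common rule. The choice of price in (5) gives

$$\frac1N\sum_i\langle q_{i,r},c_{i,r}\rangle=g_r(q_r,s),\qquad\frac1N\sum_i\langle q_i,c_{i,r}\rangle\le g_r(q,s)\quad\text{for all }q.\tag{8}$$

**Lemma 3 (Weights).** *With probability at least $1-1/B$, every weight rule of the run satisfies the following for its true costs $c_r$. If entry $e$ is born at stage $r_0$ and is alive at stage $r$, then*

$$\sum_{r'=r_0}^r\big(\langle\pi_{r'},c_{r'}\rangle-c_{r'}(e)\big)\le\rho.$$

*Proof.* Update (4) preserves the total weight of the live entries, and at most $kH$ entries are born. Thus no weight exceeds $kH$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the displayed sum with estimated costs is at most

$$\eta^{-1}\log(kH)+4\eta G^2H\le CG\Lambda\sqrt H.$$

The lists, distributions and true costs of a stage are determined before its feedback. Clipping biases a probe by at most $e^{-(\Lambda-1)^2/2}\le1/B$ per step. By (8), all estimated costs therefore have conditional bias at most $\Delta/B$.

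Index rules and entries by their order of birth. Azuma's inequality and a union bound show that passing to true costs adds at most $CG\sqrt{H\Lambda}+2$. The claim follows because $G\sqrt H\le2C_2k\Lambda\epsilon B$. ∎

The next lemma turns inexact knowledge of the past into a regret guarantee.

**Lemma 4 (Shortlists).** *(a) Fix $A:\mathcal A\to\mathbb R$ and an integer $b\ge1$. With probability at least $1-\bar l2^{-b}$, every $\hat A$ with $\|\hat A-A\|\le\rho$ satisfies $|\operatorname{List}(\hat A)|\le1+\bar lb$.*

*(b) Let $A_0=\hat A_0=0$ and $\|\hat A_r-A_r\|\le\rho$ for all $r$. Let the list at stage $r$ be $\operatorname{List}(\hat A_{r-1})$. Suppose that numbers $y_r$ and $\rho'\ge0$ satisfy*

$$\sum_{r'=r_0}^ry_{r'}\le A_r(a)-A_{r_0-1}(a)+\rho'\tag{9}$$

*whenever either $r_0=r$, or $a$ enters the list at stage $r_0$ and stays through stage $r$. Then, for every $r$,*

$$Y_r:=\sum_{r'\le r}y_{r'}\le\min_{\mathcal A}A_r+(\bar l+1)(4\rho+2\rho').$$

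*Proof.* (a) An element listed at level $l$ satisfies $A(a)<\min_{\mathcal A_{l-1}}A$. If there are $b$ such elements, then the $b$ best elements of $\mathcal A_l$, under a fixed tie-breaking rule, all lie outside $\mathcal A_{l-1}$. Given $\mathcal A_l$, the set $\mathcal A_{l-1}$ is a uniform subset of at least half its size. This event therefore has probability at most $2^{-b}$. Sum over $l$.

(b) We prove by induction on $l$ that, for all $r$,
$$Y_r\le\min_{\mathcal A_l}A_r+(l+1)(4\rho+2\rho').$$
The element of $\mathcal A_0$ is always listed, so (9) gives the case $l=0$.

For the inductive step, take $a\in\mathcal A_l\setminus\mathcal A_{l-1}$. Let $v\le r$ be the last index with $a\notin\operatorname{List}(\hat A_v)$. It exists because $v=0$ qualifies. Then $\min_{\mathcal A_{l-1}}A_v\le A_v(a)+4\rho$, and the induction hypothesis gives

$$Y_v\le A_v(a)+4\rho+l(4\rho+2\rho').$$

If $r\ge v+1$, apply (9) to the single stage $v+1$. If $r\ge v+2$, then $a$ enters the list at stage $v+2$ and stays through $r$, so (9) also applies to these stages. Adding the inequalities completes the induction. ∎

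### Proof of Theorem 1

*Step 1: no list is truncated.* The true aggregate scores $W_I$ are at most $H^2$ deterministic functions. Every true local score has the form

$$a\mapsto\sum_{r\in I}\ell_{i,r}(a,s)+\Delta\mu^\top(\phi_i(a)-s),\qquad\mu\in\{-2H,\dots,2H\}^m.$$

The realized prices depend on the random orders. However, these functions form a deterministic family of size at most $NH^2B^m(4H+1)^m$. Apply Lemma 4(a) to all of them and to all $W_I$, with $b=C\Lambda$ and $\bar l\le C\Lambda$.

Together with Lemmas 2 and 3, this gives an event of probability at least $1-5k/B$ on which both lemmas hold and no list exceeds $\kappa$ elements. Steps 2 and 3 take place on this event.

*Step 2: each thread is nearly optimal for its aggregate value.* Consider a thread with value $s$, born at stage $r_0$. For agent $i$, apply Lemma 4(b), with stages counted from $r_0$, to
$$A_r=\sum_{r'=r_0}^rc_{i,r'},\qquad y_r=\langle q_{i,r},c_{i,r}\rangle.$$
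Condition (9) holds with $\rho'=\rho$. For listed elements this is Lemma 3, and for single stages it follows from $2|c_{i,r}|\le C\Delta\le\rho$. Averaging over $i$ and using (8) gives

$$\sum_{r'=r_0}^rg_{r'}(q_{r'},s)\le W_{[r_0,r]}(s)+C\Lambda\rho\tag{10}$$

at every stage $r$ of the thread.

*Step 3: the threads compete with all aggregate values.* Now let $y_r$ be the mean true cost of the live threads under the common rule. Fix a dyadic interval $I$ and put $A_r:=W_{[\min I,r]}$. The minimum of a sum is at least the sum of the minima, so

$$W_{[r_0,r]}(s)\le A_r(s)-A_{r_0-1}(s).$$

This inequality, Lemma 3 and (10) give (9) for listed values, with $\rho'=C\Lambda\rho$. For single stages, (9) follows from the same inequality and $|g_r|\le C\Delta$. Lemma 4(b) yields

$$\sum_{r\in I}y_r\le\min_{s\in\mathcal S}W_I(s)+C\Lambda^2\rho.\tag{11}$$

*Step 4: summation.* Given $\bar z\in X$, round its components to the nets $\mathcal X_i$ and round the resulting aggregate to $\mathcal S$. Lipschitz continuity shows that $\min_sW_I(s)$ exceeds the cost of $\bar z$ over the stages of $I$ by at most $C$.

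A time interval $\mathcal T$ within a block consists of at most two partial stages and at most $2\Lambda$ dyadic intervals of each run. The partial stages cost at most $8\Delta$. Failure of the event in Step 1 costs at most $Ck$ in expectation. Hence Lemma 1 and (11) give

$$\mathbb E\sum_{t\in\mathcal T}\big(F_t(x_t)-F_t(\bar z)\big)\le C\Lambda^3\rho+\frac{C|\mathcal T|}{N^2}\le C\Lambda^{11}\epsilon B+\frac{C|\mathcal T|}{N^2}.$$

Complete the last block with zero costs. The horizon splits into at most $S+T/B$ such intervals on which $z$ is constant. Summing proves (6) for frozen aggregation rules.

The algorithm uses only the frozen rules. Restoring the true ones changes each $F_t$ by at most twice the drift accumulated in its block. This affects both the algorithm and the comparator over $2B$ steps, and so adds at most $8B\Omega_T$.

For (7), note that $|F_t(x)-F_t(x')|\le\frac4N\sum_i\|x_i-x_i'\|$. Holding $z$ constant on windows of length $B$ costs at most $4B\Gamma_T(z)$ and leaves at most $1+T/B$ pieces. Apply (6). ∎

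## 5. Minimax Analysis for Smooth Users

### Construction of the learners

**Lemma 5.** *Let $\mathcal F=\mathcal F_\beta$, $Q\ge Q_0$, and $\mathcal E(B)\le h_0\le1$. Then Assumption 3 holds with $\epsilon=C\Lambda^3h_0$. If also $h_0\ge\psi_d(QB)$, it holds with $J=0$.*

*Proof.* Put $\chi_p(h):=h^{-p/\beta}(1+\nu^2/h^2)$. Then $h\ge\psi_p(K)$ implies $\chi_p(h)\le2K$.

*Partitions.* Let $h_j:=2^jh_0$, and let $p_j$ be the least nonnegative integer with

$$2^{mp_j}\ge\frac{\chi_d(h_j)}{3\cdot2^m\Lambda QB}.$$

Let $\mathcal P_j$ consist of the dyadic cubes of side $2^{-p_j}$, and let $J$ be the first index with $p_J=0$. The partitions are nested. Since $\chi_d(h)\le2$ for $h\ge1$, we have $h_j<1$ for $j<J$, and hence $h_J\le2$ and $J\le\Lambda$. If $h_0\ge\psi_d(QB)$, then $J=0$.

For $h_0\le h\le1$,
$$h^2\chi_d(h)=h^{2-d/\beta}+\nu^2h^{-d/\beta}\le1+h_0^2\chi_d(h_0).$$
Thus $4^j\chi_d(h_j)\le h_0^{-2}+\chi_d(h_0)\le3NQB$ for $j<J$. Minimality of $p_j$ gives $4^j|\mathcal P_j|\le N/\Lambda$, as required.

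*Estimator.* Fix $Z\in\mathcal P_j$ and write $h=h_j$ and $p=p_j$. Let $\Pi_l$ be tensor-product polynomial interpolation of degree $\underline\beta$ on the dyadic cubes of side $2^{-l}$ in $[0,1]^d$, using a fixed pattern of interior nodes. Set $\Pi_{-1}:=0$. Taylor's theorem gives $\|U-\Pi_lU\|\le C2^{-l\beta}$. On one level-$l$ cube, $(\Pi_l-\Pi_{l-1})U$ is determined by at most $Q_0$ values of $U$.

Let $L\ge0$ be the least integer with $2^{-L\beta}\le h$. Then $L\le\Lambda$ and $2^{-L\beta}\ge ch$. The number of level-$l$ cubes that meet $[0,1]^n\times Z$ is
$$K_l=2^{ln}\max\{1,2^{(l-p)m}\}.$$

To form one sample $Y$, draw $l\in\{0,\dots,L\}$ and one of these $K_l$ cubes uniformly. Compute $(\Pi_l-\Pi_{l-1})U_t$ on that cube from the answers, multiply it by $(L+1)K_l$, and extend it by zero. Then $\mathbb EY=\Pi_LU_t$ on every relevant level-$L$ cube. The learner averages $\lfloor Q/Q_0\rfloor$ independent samples per step and sums these averages over time.

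*Error.* Put $a_l:=2^{-l\beta}+\nu$. We claim that

$$K_la_l^2\le C\Lambda QBh^2\qquad(0\le l\le L).\tag{12}$$

The logarithm of the left side is convex in $l$, so it suffices to check the endpoints. At $l=0$, use $Bh^2\ge1$. At $l=L$, the left side is at most $Ch^2\max\{\chi_n(h),2^{-pm}\chi_d(h)\}$. The claim then follows from $h\ge\psi_n(QB)$ and the choice of $p$.

Since $a_l\ge ch$, (12) also gives $K_la_l\le C\Lambda QBh$. For every integer $b\ge2$ and every point $u$,

$$\mathbb E|Y(u)|^b\le b!\sum_{l\le L}\big((L+1)K_l\big)^{b-1}(Ca_l)^b\le b!\,vM^{b-2},$$

where $v=C\Lambda^3QBh^2$ and $M=C\Lambda^2QBh$.

Apply Bernstein's inequality at every time and at every interpolation node of the relevant level-$L$ cubes. There are polynomially many such pairs in $B$. With probability at least $1-(NB)^{-2}$, all deviations from the mean are at most

$$C\big(\sqrt{Bv\Lambda/Q}+M\Lambda/Q\big)\le C\Lambda^3hB.$$

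On each such cube the deviation is a polynomial of degree at most $\underline\beta$ in each variable. Its supremum is therefore at most a constant times its largest absolute nodal value. The interpolation bias adds at most $ChB$. ∎

### Proof of Theorem 2: upper bounds

If $\mathcal E(T/S)>1/2$, use $R_T\le4T$. Otherwise $T/S\ge4D$, so there is a multiple $B$ of $4D$ in $[T/S,2T/S]$. Apply Lemma 5 with $h_0=\mathcal E(B)$, and then (6). If $N\ge(T/S)^{1/4}$, then $N^{-2}\le\sqrt{S/T}$, so the additive term is absorbed.

To remove that term at the price of a constant $C_N$, take $h_0=\mathcal E(B)+\psi_d(QB)\le C_N\mathcal E(B)$. If $h_0>1$, the trivial bound suffices. Otherwise Lemma 5 gives every agent an $\epsilon$-learner on all of $\Sigma$.

Run the dyadic lists and the common weight rule directly on the joint grid $\prod_i\mathcal X_i$. Assign to $x$ the stage cost $\frac1N\sum_i\ell_{i,r}(x_i,s(x))$, where $s(x)\in\mathcal S$ is nearest to $\sigma(x)$. This is within $2\Delta/B$ of its actual cost. The learners supply the scores, and each agent uses one probe per listed joint decision.

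Now $\bar l\le CN\Lambda$. Take $\kappa=CN\Lambda^2$ and $k=1+\Lambda\kappa$, and define $G$ and $\rho$ from $k$ as before. Lemmas 2(a), 3 and 4 apply with the same proofs and give regret at most $CN\Lambda\rho$ on each dyadic interval. No rounding of distributions is needed. Step 4 above then yields $R_T(z)\le CN^2\Lambda^{11}(T+SB)\epsilon$. This variant takes time exponential in $N$. ∎

### Proof of Theorem 2: lower bound

Let $X_i=[0,1]^n$ and $V_{i,t}=0$. We use $S$ periods of length $B:=\lfloor T/S\rfloor$, with independently drawn instances, and zero costs afterwards. It suffices to force, in each period, expected regret at least $cB\min\{1,\alpha\}$ for each of the three terms $\alpha$ of $\mathcal E(B)$. We condition on all earlier periods.

*The pooled term.* Form $m$ disjoint groups of $\lceil N/(4m)\rceil$ agents, which together contain at most $N/2$ agents. In group $j$, let $\phi_i(a)=a_1\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector. Let $\phi_i=0$ for all other agents. The groups can realize any aggregate in $[0,1/(4m)]^m$, whatever the others do.

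Put $M:=NQB$ and $\delta:=c_1\min\{1,\psi_d(M)\}^{1/\beta}$. Pack $K\ge c\delta^{-d}$ disjoint cubes of side $\delta$ into $[0,1]^n\times[0,1/(4m)]^m$. Let $\zeta_\theta$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside cube $\theta$ and equal to one at its center. For a small constant $c_0$, the function $U^\theta:=-c_0\delta^\beta\zeta_\theta$ belongs to $\mathcal F_\beta$. Draw $\theta$ uniformly and give every user this cost throughout the period.

Let $\mathbb P_\theta$ be the law of the interaction, and let $\mathbb P_0$ be its law under zero costs. Let $n_\theta$ count the queries in cube $\theta$. The two interactions can be coupled until the first such query, so their total variation distance is at most $\mathbb E_0n_\theta$. If $\nu>0$, the chain rule for relative entropy and Pinsker's inequality also bound it by $c_0\delta^\beta\sqrt{\mathbb E_0n_\theta}/(2\nu)$. Since $\sum_\theta n_\theta\le M$, the average distance is at most

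$$\min\Big\{\frac MK,\ \frac{c_0\delta^\beta}{2\nu}\sqrt{\frac MK}\Big\},$$

where the second expression is omitted if $\nu=0$. For small $c_1$ we have $K\ge8$, and this minimum is at most $1/8$. To see this, use the first expression when the first term of $\psi_d(M)$ is the larger one, and the second expression otherwise.

Let $O_\theta\in[0,1]$ be the fraction of pairs $(i,t)$ in the period for which $(x_{i,t},\sigma(x_t))$ lies in cube $\theta$. Since $\sum_\theta O_\theta\le1$,

$$\frac1K\sum_\theta\mathbb E_\theta O_\theta\le\frac1K+\frac18\le\frac14.$$

The algorithm's expected cost is thus at least $-Bc_0\delta^\beta/4$. A fixed decision can place at least half of the users at the center of the cube, at cost at most $-Bc_0\delta^\beta/2$. The regret is at least $cB\min\{1,\psi_d(NQB)\}$.

*The private term.* Give each user an independent random bump on $[0,1]^n$ that does not depend on the aggregate. Conditional on the other bumps, only the $QB$ answers of user $i$ depend on its bump. Apply the preceding argument to each user, with dimension $n$ and $M=QB$. The comparator places every user at its own center. The regret is at least $cB\min\{1,\psi_n(QB)\}$.

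*The communication term.* Arrange the agents in cliques $\mathcal L_0,\dots,\mathcal L_D$, with consecutive cliques completely joined. Take the inner cliques to be singletons and $|\mathcal L_0|,|\mathcal L_D|\ge N/4$, which is possible because $N\ge2D$. This graph has diameter $D$. Let $\phi_i(a)=a_1\mathbf e_1$ on $\mathcal L_0$ and $\phi_i=0$ elsewhere.

Divide the period into $\lfloor B/D'\rfloor$ windows of length $D':=\min\{D,B\}$, with zero costs on any remainder. In each window draw a fresh uniform sign $\varsigma$. Users in $\mathcal L_D$ have cost $\varsigma s_1$, and all others have cost zero.

The sign cannot influence decisions in $\mathcal L_0$ before its window ends, even if users disclose their whole functions. Hence the algorithm's expected cost is zero. The comparator makes the first aggregate coordinate at least $1/4$ when the sum of the signs is negative, and zero otherwise. By Khintchine's inequality, its expected cost is at most

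$$-cD'\sqrt{\lfloor B/D'\rfloor}\le-cB\min\{1,\sqrt{D/B}\}.$$

Taking the largest of the three bounds and summing over the periods proves the theorem. ∎

## 6. Conclusions

On compact domains, uniform estimates of past cost values suffice for global regret guarantees in personalized aggregative optimization, without convexity or slowly varying preferences. For Hölder users and a fixed aggregation rule, the resulting rate is minimax up to logarithms under the conditions of Theorem 2, both for $N\ge(T/S)^{1/4}$ and for each fixed $N$. It shows that unrelated users share the effort of learning the aggregate as efficiently as identical ones.

Whether the term $T/N^2$ can be removed uniformly in $N$ remains open. The analysis also does not cover preferences that react to past decisions, feedback restricted to the implemented decision, or short messages.

## References

*A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions.* arXiv:2612.28113, 2026.

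J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.

J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. *SIAM Journal on Optimization*, 2023.

R. Brumali, G. Carnevale, and G. Notarstefano. A deep learning approach for distributed aggregative optimization with users' feedback. *PMLR*, 242:1552–1564, 2024.

R. Brumali, G. Carnevale, and G. Notarstefano. Data-driven distributed optimization via aggregative tracking and deep-learning. arXiv:2503.04668, 2025.

G. Carnevale, A. Camisa, and G. Notarstefano. Distributed online aggregative optimization for dynamic multi-robot coordination. *IEEE Transactions on Automatic Control*, 2022.

G. Carnevale and G. Notarstefano. A learning-based distributed algorithm for personalized aggregative optimization. *IEEE CDC*, 2022.

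N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

K. Eldowa and P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

X. Li, L. Xie, and Y. Hong. Distributed aggregative optimization over multi-agent networks. *IEEE Transactions on Automatic Control*, 2021a.

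X. Li, X. Yi, and L. Xie. Distributed online convex optimization with an aggregative variable. *IEEE Transactions on Control of Network Systems*, 2021b.

A. Mehrnoosh, G. Speciale, R. Brumali, G. Notarstefano, and G. Bianchin. Model-free aggregative cooperative optimization via randomized gradient-free minimization and exploration momentum. arXiv:2604.07164, 2026.

I. Notarnicola, A. Simonetto, F. Farina, and G. Notarstefano. Distributed personalized gradient tracking with convex parametric models. *IEEE Transactions on Automatic Control*, 2022.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.

H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.

A. Simonetto, E. Dall'Anese, J. Monteil, and A. Bernstein. Personalized optimization with user's feedback. *Automatica*, 2021.

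M. Wang. Vanishing price of decentralization in large coordinative nonconvex optimization. *SIAM Journal on Optimization*, 2017.

Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. *IEEE Transactions on Information Theory*, 2019.
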